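# Why Are Three Variables Hard? A Short NP-Completeness Proof for Unobserved Domain Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan is well-justified if it can be executed, but fails as soon as any one step before its goal action is omitted. Bachor, Dekker, and Behnke (2025) proved that it is NP-complete to decide whether a given action sequence is well-justified in some STRIPS domain with at most $k$ state variables, even for $k=3$.

We give a short, self-contained proof of this theorem. Our reduction from 3-colorability lists the edges of the graph, separated by actions that occur only once, and needs no vertex gadgets. A separate padding lemma extends the hardness to every constant $k\ge 3$.

## Introduction

Suppose that we watch an agent execute a plan and see nothing but the names of its actions. If the agent takes no superfluous step, these names already constrain the actions' preconditions and effects. *Unobserved domain learning* asks for a domain that meets these constraints.

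Bachor, Dekker, and Behnke (2025) studied four variants of this task and gave upper bounds for each. Their main theorem (Theorem 3 of their paper), which is also their one hardness result, says that the variant with well-justified plans and a bounded number of variables is NP-complete. This is the theorem we reprove.

Our proof has one idea for each direction of the reduction.

- Consecutive actions of a well-justified plan add incomparable sets of variables. The subsets of a three-element set split into three chains. Any suitable domain with three variables therefore gives a 3-coloring of the actions.
- Conversely, we read the three colors as variables and let exactly one of them be false after each step. Every action requires the variable that was false two steps earlier, so an omitted step is noticed by the very next action.

We first compare this with earlier work and fix the definitions. We then prove the theorem, and finally turn to bounds larger than three.

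## Related Work

Well-justification is due to Fink and Yang (1992). Bachor and Behnke (2024) used it as an assumption for learning from fully observed traces, and Bachor, Dekker, and Behnke (2025) carried it over to the unobserved setting.

The latter paper contains the only earlier proof of the theorem that we know. It also reduces from 3-colorability, using a seven-step gadget for each vertex and a six-step gadget for each edge. It derives four identities for the preconditions and effects within a vertex gadget, and uses them to analyze the edge gadget. For the converse, it specifies seven families of actions and verifies them through a five-condition characterization of well-justification.

We take two things from that proof: the choice of 3-colorability, and the observation that an action must add something that its neighbors in the plan do not add. There, the observation is one step in the analysis of the vertex gadget. We prove it in the form we need (Lemma 1) and show that it yields a coloring on its own. This removes the vertex gadget and all analysis of forced preconditions and deletions. Our domain for the converse is given by a single formula and is checked directly against the definition, so the characterization is not needed either.

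Partitioning the subsets of a set into chains is a classical technique (de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk 1951). The link between graph colorings and labelings by incomparable sets is known from work on arc colorings (Harner and Entringer 1972; Poljak and Rödl 1981; see also Krokhin et al. 2023). We need only the case of three elements, which we write out. The one result we use without proof is that deciding whether a graph is 3-colorable is NP-complete (Garey, Johnson, and Stockmeyer 1976).

## Problem Definition

We work in the model of Bachor, Dekker, and Behnke (2025), without any change.

**Definition 1.** *A domain $\delta$ assigns to each action $a$ three sets of variables $\mathrm{pre}(a)$, $\mathrm{del}(a)$, and $\mathrm{add}(a)$, such that*
$$(\mathrm{pre}(a)\cup\mathrm{del}(a))\cap\mathrm{add}(a)=\emptyset .$$
*The set $\mathcal V(\delta)$ of variables of $\delta$ is the union of the sets $\mathrm{add}(a)$.*

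### Planning

**Definition 2.** *An action $a$ is applicable in a set of variables $X$, called a state, if $\mathrm{pre}(a)\subseteq X$. It then leads to the state $(X\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$. A plan $\pi=(\pi_0,\dots,\pi_{n-1})$ is valid if its actions can be applied in order, starting from the empty state.*

The last step of a plan is its *goal action*. We write $\frown$ for concatenation.

**Remark (Monotonicity).** *If a sequence of actions leads from $X$ to $Y$, then it can be executed from any superset of $X$ and leads from there to a superset of $Y$.* For one action this is immediate from Definition 2, and the general case follows by induction.

### Plan Justification

**Definition 3.** *A plan $\pi$ of length $n$ is well-justified in $\delta$ if it is valid and, for every $i<n-1$, omitting step $i$ makes it invalid.*

### Domain Learning

**Definition 4.** *A plan is $k$-justifiable if it is well-justified in some domain $\delta$ with $|\mathcal V(\delta)|\le k$.*

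The learner is given only the sequence of action names and the bound $k$. All occurrences of one name must receive the same preconditions and effects.

## Bounded Domains

### Well-Justified Plans

We need one fact about neighboring steps.

**Lemma 1.** *Let $a,b$ be consecutive steps of a well-justified plan, where $b$ is not the last step. Then neither of $\mathrm{add}(a)$ and $\mathrm{add}(b)$ contains the other.*

*Proof.* Say that $a$ leads from $X$ to $Y$ and $b$ leads from $Y$ to $Z$. If $a$ alone or $b$ alone led from $X$ to a superset of $Z$, then by monotonicity the other step could be omitted. We show that either containment has this consequence.

If $\mathrm{add}(b)\subseteq\mathrm{add}(a)$, then $Z\subseteq Y\cup\mathrm{add}(b)=Y$, so $a$ alone suffices.

If $\mathrm{add}(a)\subseteq\mathrm{add}(b)$, then $Y\subseteq X\cup\mathrm{add}(b)$. Since $\mathrm{pre}(b)\subseteq Y$ is disjoint from $\mathrm{add}(b)$, the action $b$ is applicable in $X$. It leads to $(X\setminus\mathrm{del}(b))\cup\mathrm{add}(b)\supseteq Z$, so $b$ alone suffices. □

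**Theorem 1** (Bachor, Dekker, and Behnke 2025)**.** *It is* NP*-complete to decide, for a plan $\pi$ and a polynomially bounded number $k$, whether $\pi$ is $k$-justifiable. Hardness holds already for $k=3$.*

*Proof.* Membership: For each action of $\pi$, guess three subsets of a $k$-element set that satisfy Definition 1. Then simulate $\pi$ and the $|\pi|-1$ shortened plans. Nothing is lost by ignoring variables that are never added, as they are always false and no action of a valid plan can require them.

Hardness: Let $G=(V,E)$ be a nonempty graph, without loss of generality without isolated vertices. Order and orient its edges arbitrarily. Each vertex is an action, and each edge $e$ has three further actions $\mathtt p_e,\mathtt q_e,\mathtt r_e$ of its own. Let $\pi$ be the concatenation of the blocks
$$(\mathtt p_e,\ \mathtt q_e,\ u,\ v,\ \mathtt r_e),\qquad e=(u,v)\in E .$$
This plan has length $n=5|E|$ and is computable in polynomial time. Let $C=\{0,1,2\}$.

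**Claim:** If $\pi$ is 3-justifiable, then $G$ is 3-colorable.

Let $\pi$ be well-justified in a domain $\delta$ with $\mathcal V(\delta)\subseteq C$. The eight subsets of $C$ split into the three chains
$$\emptyset\subset\{0\}\subset\{0,1\}\subset C,\qquad \{1\}\subset\{1,2\},\qquad \{2\}\subset\{0,2\}.$$
Color each vertex $v$ by the chain that contains $\mathrm{add}(v)$. The ends of an edge $e$ are consecutive in $\pi$ and are followed by $\mathtt r_e$. By Lemma 1, they get different colors.

**Claim:** If $G$ is 3-colorable, then $\pi$ is 3-justifiable.

Let $c:V\to C$ be a proper coloring. Give each step $i$ of $\pi$ a color $h_i$, by coloring the block of $(u,v)$ with
$$c(u),\ c(v),\ c(u),\ c(v),\ \ast ,$$
where $\ast$ is any color that differs from those of the at most two neighboring steps. Put $h_{-1}:=h_1$. Then $h_{i-1}\ne h_i$ for all $0\le i<n$. Define a domain on the variables $C$ by
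$$\mathrm{pre}(\pi_i)=\{h_{i-2}\},\qquad \mathrm{del}(\pi_i)=\{h_i\},\qquad \mathrm{add}(\pi_i)=C\setminus\big(\mathrm{pre}(\pi_i)\cup\mathrm{del}(\pi_i)\big),$$
except that $\mathrm{pre}(\pi_0)=\emptyset$. Figure 1 shows an example.

*The domain is well defined.* Only vertices can occur more than once in $\pi$, and at every occurrence $\pi_i$ of a vertex $v$ we have $h_{i-2}=h_i=c(v)$. The disjointness required by Definition 1 holds by construction.

*The plan is valid.* Whenever $\pi_i$ is applicable, it leads to $C\setminus\{h_i\}$, because it deletes only $h_i$ and requires or adds every other variable. Step $0$ has no precondition. Each step $i\ge1$ therefore meets the state $C\setminus\{h_{i-1}\}$, which contains its precondition $h_{i-2}$.

*No step $i<n-1$ can be omitted.* Without step $i$, the action $\pi_{i+1}$ meets the state $C\setminus\{h_{i-1}\}$, or the empty state if $i=0$. In both cases its precondition $h_{i-1}$ is false. □

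| action $\pi_i$ | $\mathtt p_e$ | $\mathtt q_e$ | $u$ | $v$ | $\mathtt r_e$ | $\mathtt p_f$ | $\mathtt q_f$ | $v$ | $w$ | $\mathtt r_f$ |
|---|---|---|---|---|---|---|---|---|---|---|
| deletes $h_i$ | 0 | 1 | 0 | 1 | 2 | 1 | 2 | 1 | 2 | 0 |
| requires $h_{i-2}$ | – | 1 | 0 | 1 | 0 | 1 | 2 | 1 | 2 | 1 |
| resulting state | 1,2 | 0,2 | 1,2 | 0,2 | 0,1 | 0,2 | 0,1 | 0,2 | 0,1 | 1,2 |

Figure 1: The construction for the edges $e=(u,v)$ and $f=(v,w)$, with $c(u)=0$, $c(v)=1$, and $c(w)=2$.

### Larger Bounds

The proof of Theorem 1 is complete. Bachor, Dekker, and Behnke also remark, without giving details, that their argument extends to every constant $k\ge3$. We obtain this extension from a padding lemma that does not depend on the reduction.

**Lemma 2.** *Let $\mathtt a$ and $\mathtt g$ be distinct actions that do not occur in the plan $\sigma$. Then $\pi=\sigma^\frown(\mathtt g)$ is $k$-justifiable if and only if $\pi'=\sigma^\frown(\mathtt a)^\frown\sigma^\frown(\mathtt g)$ is $(k+1)$-justifiable.*

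*Proof.* $\Longrightarrow$ Let $\pi$ be well-justified in $\delta$, and let $x$ be a new variable. Let $\mathtt a$ require the preconditions of $\mathtt g$, delete $\mathcal V(\delta)$, and add $x$. Then make $x$ an additional precondition of $\mathtt g$.

On the old variables, both copies of $\sigma$ run exactly as in $\delta$, so $\pi'$ is valid. Each copy is followed by an action that requires the old preconditions of $\mathtt g$. Omitting a step from either copy therefore fails just as it does in $\pi$. Omitting $\mathtt a$ leaves $\mathtt g$ without $x$.

$\Longleftarrow$ Let $\pi'$ be well-justified in $\delta'$, where $|\mathcal V(\delta')|\le k+1$. As a prefix of $\pi'$, the sequence $\sigma$ leads from $\emptyset$ to some state $X$. By monotonicity, it can be executed from every state.

Suppose that each variable of $\delta'$ is added by some action of $\sigma$. Then the value of each variable after $\sigma$ is determined by the last action of $\sigma$ that adds or deletes it. The second copy of $\sigma$ thus ends in $X$ with or without $\mathtt a$, so $\mathtt a$ can be omitted, a contradiction. Hence the actions of $\sigma$ add at most $k$ variables in total.

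Keep only these actions, and give $\mathtt g$ the precondition set $X$ and no effects. This domain has at most $k$ variables, and $\pi$ is valid in it. If a step of $\sigma$ could be omitted from $\pi$, the remaining steps of $\sigma$ would lead from $\emptyset$ to a superset of $X$. By monotonicity, the same step could then be omitted from the first copy of $\sigma$ in $\pi'$, contradicting the choice of $\delta'$. □

**Corollary 1.** *For every constant $k\ge3$, deciding whether a plan is $k$-justifiable is* NP*-complete.*

*Proof.* Membership is part of Theorem 1. In the plan constructed there, the goal action occurs only once. The transformation in Lemma 2 preserves this property and doubles the length of the plan. Apply it $k-3$ times. □

## Conclusion

We have reproved that unobserved domain learning for well-justified plans is NP-complete when the number of variables is bounded, including every constant bound of at least three. The proof for three variables shows that the hardness has a local source. A coloring is recovered by comparing the additions of neighboring actions, and in the domain built from a coloring every omission is detected one step later. That domain gives each action at most one precondition and one deletion, so the problem remains NP-hard when the learned domain must have this form.

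## References

Bachor, P.; and Behnke, G. 2024. Learning Planning Domains from Non-Redundant Fully-Observed Traces: Theoretical Foundations and Complexity Analysis. In *38th AAAI Conference on Artificial Intelligence (AAAI 2024)*, 20028–20035.

Bachor, P.; Dekker, P. M.; and Behnke, G. 2025. Is This Plan Necessarily Redundant? On the Computational Complexity of Unobserved Domain Learning. In *35th International Conference on Automated Planning and Scheduling (ICAPS 2025)*, 11–20.

de Bruijn, N. G.; van Ebbenhorst Tengbergen, C.; and Kruyswijk, D. 1951. On the Set of Divisors of a Number. *Nieuw Archief voor Wiskunde (2)*, 23: 191–193.

Fink, E.; and Yang, Q. 1992. Formalizing Plan Justifications. In *9th Canadian Conference on Artificial Intelligence*, 9–14.

Garey, M. R.; Johnson, D. S.; and Stockmeyer, L. 1976. Some Simplified NP-Complete Graph Problems. *Theoretical Computer Science*, 1(3): 237–267.

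Harner, C. C.; and Entringer, R. C. 1972. Arc Colorings of Digraphs. *Journal of Combinatorial Theory, Series B*, 13(3): 219–225.

Krokhin, A.; Opršal, J.; Wrochna, M.; and Živný, S. 2023. Topology and Adjunction in Promise Constraint Satisfaction. *SIAM Journal on Computing*, 52(1): 38–79. arXiv:2003.11351.

Poljak, S.; and Rödl, V. 1981. On the Arc-Chromatic Number of a Digraph. *Journal of Combinatorial Theory, Series B*, 31(2): 190–198.
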